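# Limits of nearest-neighbor lattice quantization for independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-coded lattice quantizers approach the Shannon rate-distortion function $H(D)$ when both the dimension and the rate tend to infinity. We ask whether they can reach it at a fixed rate. The distortion is squared error, and the source is memoryless with a regular density. Finite variance and Fisher information suffice for regularity, and all generalized Gaussian densities qualify. The encoder selects the nearest point of a shifted lattice. The dimension, lattice, shift, entropy coder and decoder are arbitrary.

We prove that such quantizers attain $H(D)$ at arbitrarily small distortions if and only if the source is Gaussian. For the Laplacian source they stay a positive distance from $H(D)$ at every rate above 1.61 bits/sample. At these rates even a union of subexponentially many cosets fails. If the shift is a uniform dither, lattice quantizers fail at every positive rate for every regular non-Gaussian source.

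Without dither, some restriction on the rate is necessary. For generalized Gaussian sources with exponent $\alpha>2$ and all sufficiently low rates, $H(D)$ is attained by shifted lattices over binary linear codes with almost no granular gain.

**Index terms**—Entropy coding, generalized Gaussian distribution, granular gain, lattice quantization, linear codes, rate-distortion function, vector quantization

## I. Introduction

For a memoryless source $X$ and squared error, the least rate compatible with average distortion $D$ is

$$
H(D)=\min_{\mathrm E(X-Y)^2\le D} I(X;Y).
$$

Unstructured codebooks achieve this limit, but are expensive to store and search. The standard substitute is to round a block of $n$ samples to the nearest point of a lattice and then compress the result losslessly.

At high resolution this costs $\frac12\log(2\pi eG_n)$ per sample, where $G_n$ is the normalized second moment (NSM) of the lattice [2], [3]. The best lattices have $G_n\to1/(2\pi e)$ [4]. For smooth densities, Kostina [5] bounded the excess rate of undithered lattice quantizers by $O(\sqrt D)+O(n^{-1}\log n)$. Zamir and Feder showed that dithered lattices come within half a bit of $H(D)$ for every source [6], and attain it for a Gaussian source after rescaling [7].

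Much less is known for a non-Gaussian source at fixed $D$. Kudryashov and Yurkov [1] applied lattices over linear codes to generalized Gaussian distributions (GGD). They noted that lattice quantization can be non-optimal there, and improved it by training the reconstruction values and enlarging the zero zone. They also asked whether codes with inferior granular gain can be very good for a non-uniform source, and their simulations favored binary codes. More recent experiments combine lattices with learned transforms [8].

Codes with source-dependent encoding rules do attain $H(D)$, for example polar codes for finite alphabets [9]. The converse results for companders [10] and entropy-constrained quantizers [11] concern fixed dimension and high resolution. We know of no earlier converse that separates all lattices, in all dimensions, from $H(D)$. The difficulty is that an undithered lattice can be aligned with the source, so that its NSM need not describe its performance.

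This leaves a basic question: can a lattice matched to the source, with the best decoder, always attain $H(D)$?

We show that it cannot. For every regular non-Gaussian density there is a positive gap at all sufficiently high rates. For the GGD the rate threshold is explicit. In the other direction, for $\alpha>2$ and low rates we prove that shifted binary code lattices of poor granular gain are asymptotically optimal. The converse is proved by compactness and gives no numerical value for the gap.

The proof compares two source vectors that differ by a lattice vector. They occupy the same position in congruent convex cells. We show that this forces the optimal test channel to have the same shape at both vectors. At high rates, this makes its conditional variance a periodic function of the source letter.

Several tools come from earlier work. The nearly memoryless behavior of good source codes is studied in [13], [14]. We also use Marton's transportation inequality [15] and Montanari's device of revealing a few random coordinates [16]. The coupling in Lemma 4 is modeled on the comparison of reflecting diffusions in a convex domain [17].

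Section II states the converse. Section III studies the cells of nearly optimal quantizers. Section IV proves the converse and extends it to dithering and scalar companding. Section V constructs optimal code-based quantizers. The remaining proofs are in the Appendix.

## II. Lattice-based quantization

Logarithms are natural unless bits are specified. We write $\mathcal H$ for entropy, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy.

The source vector $\mathbf X=(X_1,\dots,X_n)$ has independent components with density $p$, mean zero and variance $\sigma^2$. Throughout, $p$ is *regular*: it is absolutely continuous, and

$$
\mathrm E\left|\frac{p'(X)}{p(X)}\right|^r<\infty,\qquad \mathrm E|X|^{r'}<\infty \tag{1}
$$

for some $1<r\le2$ with $1/r+1/r'=1$. The GGD density $p(x)\propto e^{-|x/x_0|^\alpha}$ is regular for every $\alpha>0$. A regular density is bounded, so

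$$
\delta=\tfrac12\log(2\pi e\sigma^2)-h(X)
$$

is finite.

Given a discrete codebook in $\mathbb R^n$, let $V$ be the Voronoi cell containing $\mathbf X$. The decoder outputs $\mathbf Y=\beta(V)$, where $\beta$ is arbitrary. The rate and distortion are

$$
R_n=\frac1n\mathcal H(V)=\frac1nI(\mathbf X;V),\qquad D_n=\frac1n\mathrm E\|\mathbf X-\mathbf Y\|^2 .
$$

A sequence of quantizers *attains* $H(D)$ if $R_n\to H(D)$ and $D_n\to D$. By taking Cartesian powers we may assume $n\to\infty$.

A *lattice quantizer* has as its codebook a full coset $\Lambda+\mathbf t$ of a full-rank lattice. Let $R(D)$ be the infimum of $\limsup R_n$ over sequences of lattice quantizers with $\limsup D_n\le D$. Then $R(D)\ge H(D)$, with equality exactly when lattice quantizers attain $H(D)$.

Fix $0<D<\sigma^2$. Let $-s<0$ be the slope of $H$ at $D$, and put $L=H(D)+sD$. We use the following standard facts [12].

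- $L$ is the minimum of $I(X;Y)+s\mathrm E(X-Y)^2$ over joint laws with $X\sim p$. It is also the minimum of $-\mathrm E\log Z(X)$ over probability measures $Q$, where $Z(x)=\int e^{-s(x-y)^2}Q(dy)$.
- Every minimizing joint law has the following form, where its second marginal $Q$ is a minimizing measure:
$$
\pi(dx,dy)=\frac{p(x)e^{-s(x-y)^2}}{Z(x)}\,dx\,Q(dy).
$$
- A measure $Q$ is minimizing if and only if
$$
c(y):=\int\frac{p(x)}{Z(x)}e^{-s(x-y)^2}dx\le1\quad\text{for all }y. \tag{2}
$$
In that case $c=1$ holds $Q$-almost everywhere.

Strict convexity of $-\log$ determines the minimizing $Z$ on a set of positive measure. By analyticity and uniqueness of Laplace transforms, $Q$ and $\pi$ are unique. Under $\pi$ the mutual information is $H(D)>0$ and the distortion is $D$.

Define

$$
K(x)=sx^2+\log Z(x),\qquad \nu(x,y)=K'(x)-2sy .
$$

Under $\pi$ we have $K'(x)=2s\,\mathrm E[Y|X=x]$, and

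$$
\mathrm E[\nu\mid X]=0,\qquad \mathrm E[\nu^2\mid X]=K''(X)=4s^2\,\mathrm{Var}(Y|X)>0. \tag{3}
$$

Since $K$ is convex and $K(x)\le sx^2$, its derivative grows at most linearly. Hence $|\nu(x,y)|\le \mathrm{const}\cdot(1+|x|+|y|)$ and $\mathrm E\nu^2<\infty$.

The periods of $K''$ form a closed subgroup of $\mathbb R$. Put

$$
\Phi(D)=\begin{cases}0,&K''\text{ has no nonzero period},\\ \mathcal H(\lfloor X/T\rfloor),&K''\text{ has least positive period }T,\\ \infty,&K''\text{ is constant.}\end{cases}
$$

**Theorem 1.** *Let $p$ be regular and $0<D<\sigma^2$. Suppose that a sequence of nearest-neighbor quantizers attains $H(D)$, and that each codebook is a union of $M_n$ cosets of a lattice $\Lambda_n$. Then*

$$
H(D)\le\liminf_{n\to\infty}\frac{\log M_n}{n}+\frac32\log2+\delta+\Phi(D). \tag{4}
$$

*If each codebook is the unshifted lattice $\Lambda_n$, then $\frac32\log2$ can be replaced by $\frac12\log5$.*

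**Corollary 1.** *For a regular density, $R(D_k)=H(D_k)$ holds along some sequence $D_k\to0$ if and only if the density is Gaussian.*

**Corollary 2.** *Let $p$ be regular, and suppose that $-x^{-2}\log p(x)$ tends to $0$ or to $\infty$ as $|x|\to\infty$. This includes every GGD with $\alpha\ne2$. Then $\Phi(D)=0$ for all $D$. Consequently,*

$$
R(D)>H(D)\quad\text{whenever}\quad H(D)>\tfrac32\log2+\delta .
$$

The corollaries are proved in the Appendix. Table I gives the resulting thresholds.

**Table I.** Rates in bits/sample above which lattice quantizers cannot attain $H(D)$ for the GGD. The thresholds are rounded up.

| $\alpha$ | $\delta$ | Any shift | No shift |
|---|---|---|---|
| 0.5 | 0.615 | 2.12 | 1.78 |
| 1 | 0.104 | 1.61 | 1.27 |
| 1.5 | 0.014 | 1.52 | 1.18 |
| 4 | 0.046 | 1.55 | 1.21 |

For these sources, (4) shows that an optimal periodic codebook needs at least $\exp\{n(H(D)-\frac32\log2-\delta-o(1))\}$ cosets. An unstructured codebook has $\exp\{n(H(D)+o(1))\}$ entries. Thus translation symmetry saves only a bounded amount in the exponent, however high the rate. For a Gaussian source, one coset suffices.

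## III. Cells of nearly optimal quantizers

Call $I(X;Y)+s\mathrm E(X-Y)^2-L$ the *excess* of a joint law with first marginal $p$. For bounded continuous $f$, put $\bar f(x)=\mathrm E_\pi[f(Y)|X=x]$. This function is also bounded and continuous.

**Lemma 1.** *Suppose that the excess of $\pi_k$ tends to zero. Then $\pi_k\to\pi$ weakly, the distortions tend to $D$, and $Y^2$ is uniformly integrable. Moreover, $\mathrm E_{\pi_k}[f(Y)|X]\to\bar f(X)$ in $L^1(p)$ for every bounded continuous $f$.*

The proof is in the Appendix.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the source. Put $\varepsilon_n=R_n+sD_n-L$. Since $I(X_J;Y_J)\le R_n$, the pair $(X_J,Y_J)$ has excess at most $\varepsilon_n$. By Lemma 1, a sequence attains $H(D)$ exactly when $\varepsilon_n\to0$.

In this section and the next we fix such a sequence. Then $(X_J,Y_J)$ converges in law to $\pi$, and $\nu(X_J,Y_J)^2$ is uniformly integrable. Lemmas 2–4 use only one further property: given $V$, the vector $\mathbf X$ has the source density restricted to the closed convex set $V$.

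For each real $y$, let $W_y$ be the probability law with density

$$
\frac{p(x)e^{-s(x-y)^2}}{Z(x)c(y)}\ \propto\ p(x)e^{-u(x,y)},\qquad u(x,y)=K(x)-2sxy .
$$

Thus $\nu=\partial_xu$, and $W_Y$ is the law of $X$ given $Y$ under $\pi$.

**Lemma 2.** *We have*

$$
\mathrm E\,\mathrm{KL}\Big(P_{\mathbf X|V}\,\Big\|\,\prod_iW_{Y_i}\Big)\le n\varepsilon_n. \tag{5}
$$

*If $B$ is a uniform $k$-subset of $\{1,\dots,n\}\setminus\{J\}$ and $n\varepsilon_n/(n-k)\to0$, then for bounded continuous $f$,*

$$
\mathrm E\big|\,\mathrm E[f(Y_J)\mid J,B,X_B,X_J]-\bar f(X_J)\big|\to0. \tag{6}
$$

*Proof.* The left side of (5) equals $nR_n+nsD_n-nL+\sum_i\mathrm E\log c(Y_i)$. Now use (2).

For (6), let $a_k=I(X_J;V\mid J,B,X_B)$ with $|B|=k$. Independence of the source letters makes $a_k$ nondecreasing. The chain rule gives $\sum_{k=0}^{n-1}a_k=nR_n$.

Given $(J,B,X_B)$, the pair $(X_J,Y_J)$ has first marginal $p$, and the mean excess of this conditional law is at most $a_k+sD_n-L$. These numbers are therefore nonnegative. They are also nondecreasing and sum to $n\varepsilon_n$. Hence the mean excess is at most $n\varepsilon_n/(n-k)$, and Lemma 1 gives (6). ∎

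The next lemma says that the vector with components $\nu(X_i,Y_i)$ acts as an outward normal to the cell at $\mathbf X$.

**Lemma 3.** *Let $\boldsymbol\Delta$ be any random vector such that $\mathbf X+\boldsymbol\Delta\in V$ almost surely and $\sup_n\mathrm E|\Delta_J|^{r'}<\infty$. Then*

$$
\limsup_{n\to\infty}\mathrm E[\Delta_J\,\nu(X_J,Y_J)]\le0 .
$$

*Proof.* Fix $\tau>0$. Let $\boldsymbol\Theta=\mathbf X+\tau\mathbf G$, with $\mathbf G$ standard Gaussian and independent of everything else. Given $(V,\boldsymbol\Theta)$, the density of $\mathbf X$ is proportional on $V$ to

$$
F(\mathbf x)=\prod_ip(x_i)e^{-(\Theta_i-x_i)^2/2\tau^2}.
$$

Put

$$
\zeta_i=\partial_i\log F(\mathbf X)=\frac{p'(X_i)}{p(X_i)}+\frac{G_i}{\tau},\qquad \bar\zeta_i=\mathrm E[\zeta_i\mid V,\boldsymbol\Theta].
$$

For $\mathbf z\in V$ and $0<t<1$, convexity gives $(1-t)V+t\mathbf z\subseteq V$. Therefore

$$
(1-t)^n\int_VF(\mathbf x+t(\mathbf z-\mathbf x))\,d\mathbf x\le\int_VF(\mathbf x)\,d\mathbf x .
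$$

We may differentiate at $t=0$ because $(1+\|\mathbf x\|)\|\nabla F\|$ is integrable. This gives, for every $\mathbf z\in V$,

$$
\langle\mathbf z,\bar{\boldsymbol\zeta}\rangle\le n+\mathrm E[\langle\mathbf X,\boldsymbol\zeta\rangle\mid V,\boldsymbol\Theta].
$$

Since $\mathrm E[X_i\zeta_i]=\int xp'(x)dx=-1$, the choice $\mathbf z=\mathbf X+\boldsymbol\Delta$ yields

$$
\mathrm E[(X_J+\Delta_J)\bar\zeta_J]\le0. \tag{7}
$$

It remains to identify $\bar\zeta_J$. Let $W_{y,\theta}$ be the law of $X\sim W_y$ given $X+\tau G=\theta$. By the chain rule, (5) remains true for $P_{\mathbf X|V,\boldsymbol\Theta}$ and $\prod_iW_{Y_i,\Theta_i}$. Relative entropy from a product law dominates the sum of the marginal relative entropies. So, by Pinsker's inequality, the law of $X_J$ given $(J,V,\boldsymbol\Theta)$ is within mean total variation $o(1)$ of $W_{Y_J,\Theta_J}$.

Integration by parts gives

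$$
g(y,\theta):=\int\Big(\frac{p'(x)}{p(x)}+\frac{\theta-x}{\tau^2}\Big)W_{y,\theta}(dx)=\int\nu(x,y)\,W_{y,\theta}(dx).
$$

The integrals converge and are continuous in $(y,\theta)$, because $K$ is bounded below by an affine function and the Gaussian factor dominates.

Clip the first integrand at $\pm\ell$. As $\ell\to\infty$, the resulting change in $g$ vanishes uniformly on compact sets. The corresponding change in $\bar\zeta_J$ vanishes in $L^1$ uniformly in $n$, since $\zeta_J$ has a fixed integrable law. For fixed $\ell$, the total variation bound compares the two clipped quantities. As $(Y_J,\Theta_J)$ is tight, we conclude that $\bar\zeta_J-g(Y_J,\Theta_J)\to0$ in probability.

By (1), $|\bar\zeta_J|^r$ is uniformly integrable. Consequently,

$$
\|\bar\zeta_J-\nu(X_J,Y_J)\|_r\to\|\mathrm E_\pi[\nu|Y,\Theta]-\nu\|_r\le\|\nu(X+\tau G,Y)-\nu(X,Y)\|_2 .
$$

The last norm tends to zero with $\tau$. Also $\mathrm E[X_J\nu(X_J,Y_J)]\to0$ by (3). Apply Hölder's inequality in (7), let $n\to\infty$, and then let $\tau\to0$. ∎

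## IV. Periodic quantizers

Let $(\mathbf X',V',\mathbf Y')$ be a second copy of $(\mathbf X,V,\mathbf Y)$, possibly dependent on the first. Call the sequence of pairs *matched* if:

- $V'=V+\mathbf X'-\mathbf X$ almost surely;
- $(X_J,Y_J,X'_J,Y'_J)$ converges in law to a quadruple $(X,Y,X',Y')$ in which $Y-X-X'$ and $Y'-X'-X$ are Markov chains.

**Lemma 4.** *For matched pairs, $K''(X+z)=K''(X'+z)$ for all real $z$, almost surely.*

*Proof.* We move both vectors slightly, using the same randomness, and then apply Lemma 3.

Fix a step $t>0$ and a cutoff $\ell$. Define

$$
b_\pm(x)=\min\Big\{1,\frac{p(x\pm t)}{p(x)}\Big\}\,\mathbf 1\{|x|\le\ell,\ |x\pm t|\le\ell\},
$$

with $b_\pm(x)=0$ if $p(x)=0$. With $u_\pm=u(x\pm t,y)-u(x,y)$, put

$$
m_\pm(x,y)=\frac{b_\pm(x)}{2(1+e^{u_\pm})}=\frac{b_\pm(x)}4\Big(1-\tanh\frac{u_\pm}2\Big). \tag{8}
$$

Consider the kernel that moves $x$ to $x\pm t$ with probability $m_\pm(x,y)$ and otherwise leaves it fixed. It satisfies detailed balance for $W_y$.

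Take independent variables $\omega_i$ uniform on $[0,1]$. Set $e_i=t$ if $\omega_i<m_+(X_i,Y_i)$, set $e_i=-t$ if $\omega_i>1-m_-(X_i,Y_i)$, and set $e_i=0$ otherwise. Define $e'_i$ from $(X'_i,Y'_i)$ and the same $\omega_i$. Since $m_\pm\le1/2$, the two copies never move in opposite directions.

Marton's inequality [15] states that if $\mu$ is a product law on $\mathbb R^n$, then any law $\mu'$ can be coupled to $\mu$ with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu'\|\mu)/2}$. By data processing, (5) also holds for $\mathbf X+\mathbf e$ given $V$. Apply Marton's inequality to both conditional laws and glue the couplings. This produces $\tilde{\mathbf X}$ such that $(\tilde{\mathbf X},V)$ has the law of $(\mathbf X,V)$ and

$$
\mathrm P(\tilde X_J\ne X_J+e_J)\le\sqrt{2\varepsilon_n}.
$$

Construct $\tilde{\mathbf X}'\in V'$ in the same way, and put

$$
\boldsymbol\Delta=(\tilde{\mathbf X}'-\mathbf X')-(\tilde{\mathbf X}-\mathbf X).
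$$

Then $\tilde{\mathbf X}+\boldsymbol\Delta\in V'-\mathbf X'+\mathbf X=V$. Each of the four terms in $\Delta_J$ has a bounded $r'$th moment, so Lemma 3 applies to $\tilde{\mathbf X}$. By the Cauchy–Schwarz inequality and uniform integrability of $\nu^2$, we may discard the events on which a coupling fails at coordinate $J$. We obtain

$$
\limsup_{n\to\infty}\mathrm E[(e'_J-e_J)\,\nu(X_J+e_J,Y_J)]\le0 .
$$

After averaging over $\omega_J$, the integrand is a function of the quadruple bounded by $\mathrm{const}\cdot(1+|\nu|)$. It is continuous almost everywhere for the limit law. We can therefore pass to that law.

Write $\nu=\nu(X,Y)$ and $\nu'=\nu(X',Y')$. Taylor's formula gives, for fixed $\ell$,

$$
\mathrm E[(e'-e)\nu]+\mathrm E[(ee'-e^2)K''(X)]\le O(t^3). \tag{9}
$$

Let $\chi=\mathbf 1\{|X|<\ell\}$ and $\chi'=\mathbf 1\{|X'|<\ell\}$. As $t\to0$, we have $b_\pm(X)\to\chi$ almost surely, and $u_\pm=\pm t\nu+O(t^2)$ on $|X|\le\ell$. The same holds for the second copy.

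The conditional mean of a jump is $t(m_+-m_-)$. By (8) it consists of $t(b_+-b_-)/4$ and the terms containing $\tanh$. The first part contributes nothing to (9), for either copy, because the Markov property gives $\mathrm E[\nu|X,X']=0$. Dominated convergence now yields

$$
\begin{aligned}
t^{-2}\mathrm E[e\nu]&\to-\tfrac14\mathrm E[\chi\nu^2], & t^{-2}\mathrm E[e'\nu]&\to-\tfrac14\mathrm E[\chi'\nu\nu'],\\
t^{-2}\mathrm E[e^2K''(X)]&\to\tfrac12\mathrm E[\chi K''(X)], & t^{-2}\mathrm E[ee'K''(X)]&\to\tfrac12\mathrm E[\chi\chi'K''(X)].
\end{aligned}
$$

Hence

$$
\mathrm E[\chi\nu^2-\chi'\nu\nu']\le2\,\mathrm E[\chi(1-\chi')K''(X)].
$$

Let $\ell\to\infty$. Since $\mathrm EK''(X)<\infty$, we get $\mathrm E\nu^2\le\mathrm E\nu\nu'$. The variables $\nu$ and $\nu'$ have the same law, so $\nu=\nu'$ almost surely.

Finally, the first Markov chain gives

$$
\log\mathrm E[e^{-z\nu}\mid X,X']=K(X+z)-K(X)-zK'(X).
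$$

The second gives the same formula for $\nu'$ with $X'$ in place of $X$. Equate the two expressions and differentiate twice in $z$. ∎

Now suppose that the codebook is invariant under $\Lambda_n$, and put $U=\mathbf X\bmod\Lambda_n$. Resampling $\mathbf X$ given $U$ would satisfy the first condition for matched pairs. To obtain the Markov chains as well, we reveal a few coordinates before resampling.

**Lemma 5.** *There are matched pairs along a subsequence such that, for every scalar quantizer $a$ with finitely many interval cells,*

$$
\limsup\frac1n\mathcal H(V|U)\le I(X;Y)-I(a(X);Y)+\mathcal H\big(a(X)\mid a(X')\big). \tag{10}
$$

*Proof.* Choose positive integers $k_1,k_2$ with

$$
k_1/n\to0,\qquad k_2/k_1\to0,\qquad n\varepsilon_n/k_2\to0 .
$$

Choose scalar quantizers $a_n$ with $N_n$ levels and $a_n(x)\to x$, refined so slowly that $k_1\log N_n=o(n)$. Put $A_i=a_n(X_i)$.

Let $(i_1,\dots,i_n)$ be a uniform permutation, and let $k$ be uniform on $\{0,\dots,k_1-1\}$. Set $S=\{i_1,\dots,i_k\}$. Using fresh randomness, draw $\mathbf X'$ from the conditional law of $\mathbf X$ given $(U,S,A_S)$. The two vectors are exchangeable and differ by a lattice vector, so $V'=V+\mathbf X'-\mathbf X$.

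By tightness, the quadruples converge along a subsequence. To identify the limit we may take $J=i_{k+1}$, which changes their law by at most $k_1/n$ in total variation.

Form $\mathbf X^*$ by independently resampling the coordinates in the last $k_2$ positions of the permutation. Put $\boldsymbol\eta=\mathbf X^*-\mathbf X$ and $U^*=\mathbf X^*\bmod\Lambda_n$. For each fixed permutation, the chain rule gives

$$
\frac1{k_1}\sum_{k=0}^{k_1-1}I(A_{i_{k+1}};\boldsymbol\eta\mid U,A_{i_1},\dots,A_{i_k})\le\frac{I(\mathbf X;\boldsymbol\eta)}{k_1}=\frac{k_2}{k_1}\big(h(X_1-X_2)-h(X_1)\big)\to0 .
$$

Condition throughout on the permutation and on $k$. Let $\gamma$ be the law of $A_J$ given $(U,A_S)$, and $\gamma^*$ its law given $(U^*,A_S)$. By Pinsker's inequality, $\gamma$ is within mean total variation $o(1)$ of the law of $A_J$ given $(U,\boldsymbol\eta,A_S)$. Exchanging $\mathbf X$ and $\mathbf X^*$ gives the same statement for $\gamma^*$ and $(U^*,\boldsymbol\eta,A_S)$. These two triples determine each other. Thus

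$$
\mathrm E\|\gamma-\gamma^*\|_{\rm TV}\to0. \tag{11}
$$

For bounded continuous $f,f_1,f_2$, consider

$$
\mathrm E\big[f_1(X_J)\,\big(f(Y_J)-\bar f(X_J)\big)\,f_2(X'_J)\big].
$$

With error $o(1)$, replace the last factor by $f_2(a_n(X'_J))$. Averaging over $\mathbf X'$ turns it into $\int f_2\,d\gamma$. By (11) we may replace this by $\int f_2\,d\gamma^*$, which depends on $\mathbf X$ only through the coordinates that were not resampled.

Those coordinates consist of $J$ and a uniform set $B$ of size $n-k_2-1$. By (6), the expectation tends to zero. This proves the chain $Y-X-X'$, and exchangeability proves the other one.

For (10), apply $a$ coordinatewise and write

$$
\mathcal H(V|U)\le\mathcal H(A_S|S)+\mathcal H(a(\mathbf X)\mid U,S,A_S)+\mathcal H(V\mid a(\mathbf X)).
$$

The first term is $o(n)$. With $J$ again independent, data processing bounds the second by $n\mathcal H(a(X_J)|a(X'_J))$. Independence of the source letters bounds the third by $nR_n-nI(a(X_J);Y_J)$. Now use convergence in law and lower semicontinuity of mutual information. ∎

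**Proof of Theorem 1.** We may assume $\Phi(D)<\infty$. Pass to a subsequence realizing the lower limit in (4), and then to the subsequence of Lemma 5. We first show that

$$
\limsup\frac1n\mathcal H(V|U)\le\Phi(D). \tag{12}
$$

Suppose that $K''$ has least positive period $T$. By Lemma 4, $X-X'\in T\mathbb Z$. Let $a$ divide $[-mT,mT)$ into intervals of length $T2^{-m}$, with two further cells for the tails.

If $X'\in[-mT,mT)$, then $a(X')$ and $\lfloor X/T\rfloor$ determine $a(X)$. Otherwise they leave at most $2^m$ possibilities. Hence

$$
\mathcal H(a(X)|a(X'))\le\mathcal H(\lfloor X/T\rfloor)+\frac{\sigma^2}{m^2T^2}\,m\log2 .
$$

As $m\to\infty$ we have $I(a(X);Y)\to I(X;Y)$, so (10) gives (12). If $K''$ has no nonzero period, then $X=X'$, the last term in (10) vanishes, and (12) follows in the same way.

It remains to bound $\mathcal H(V|U)$ from below. Let $\mathcal R$ be the Voronoi region of $\Lambda_n$ at the origin, and let $\boldsymbol\lambda$ be the selected codebook entry. This entry is nearest to $\mathbf X$ within its own coset, so $\mathbf X\in\boldsymbol\lambda+\mathcal R$. In particular, $(U,V)$ determines $\mathbf X$ almost surely.

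Let $\mathbf N$ be an independent copy of $\mathbf X$ reduced modulo $\Lambda_n$ into $\mathcal R$. Reduction does not increase the norm. Therefore

$$
\mathrm E\|\mathbf N\|^2\le n\sigma^2,\qquad h(\mathbf N)=nh(X)-\mathcal H(\mathbf X|U)=nh(X)-\mathcal H(V|U).
$$

We now use Minkowski's parity argument. The point $\mathbf X+\mathbf N$ lies in $\boldsymbol\lambda+2\mathcal R$, and $2\mathcal R$ is the Voronoi region of $2\Lambda_n$. Thus $\mathbf X+\mathbf N$ and the class of $\boldsymbol\lambda$ modulo $2\Lambda_n$ determine $\boldsymbol\lambda$ almost surely. There are $2^nM_n$ classes, so

$$
\begin{aligned}
\mathcal H(V)&\le\log(2^nM_n)+h(\mathbf X+\mathbf N)-h(\mathbf N)\\
&\le\log(2^nM_n)+\tfrac n2\log(4\pi e\sigma^2)-nh(X)+\mathcal H(V|U).
\end{aligned}
$$

Together with (12), this proves (4).

For an unshifted lattice, $\|\boldsymbol\lambda\|\le2\|\mathbf X\|$, and $\boldsymbol\lambda+\mathbf N$ determines $\boldsymbol\lambda$. Hence

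$$
\mathcal H(V)=h(\boldsymbol\lambda+\mathbf N)-h(\mathbf N)\le\tfrac n2\log(10\pi e\sigma^2)-h(\mathbf N),
$$

which gives the constant $\frac12\log5$. ∎

The argument also covers two common modifications. In a *dithered* lattice quantizer, the shift is uniform modulo the lattice, independent of the source, and known to the decoder. Its rate is the conditional entropy per sample given the shift, which equals $I(\mathbf X;V)/n$.

**Theorem 2.** *Let $p$ be regular and $0<D<\sigma^2$.*

*(a) Dithered lattice quantizers with arbitrary decoders attain $H(D)$ if and only if $p$ is Gaussian.*

*(b) Fix a $C^3$ function $\psi$ with $\psi'$ between two positive constants and $\psi''$ bounded. Suppose that the quantizers of Theorem 1 are applied to the letters $\Xi_i=\psi^{-1}(X_i)$, with distortion still measured for $X$. Then (4) holds with $\delta$ computed for $\Xi$.*

*Proof.* (a) The Gaussian case is due to [7]. Conversely, under uniform dither the set $V-\mathbf X$ is independent of $\mathbf X$. Take an independent copy $\mathbf X'$ and put $V'=V-\mathbf X+\mathbf X'$. Then $\mathbf X'$ is independent of $(\mathbf X,V)$, and $\mathbf X$ is independent of $(\mathbf X',V')$. Along a subsequence the pairs are therefore matched, with $X$ and $X'$ independent.

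By Lemma 4, $K''$ is constant, so $Q$ is Gaussian. Equality in (2) then holds almost everywhere. Uniqueness of Laplace transforms makes $p/Z$ constant, so $p$ is Gaussian.

(b) The density of $\Xi$ satisfies (1), and its mean can be absorbed into the shift. Work in the variable $\xi$, replacing $u(x,y)$ by $u(\psi(\xi),y)$. Then $\nu$ is replaced by $\psi'\nu$, which is conditionally centered and has at most linear growth.

In (9), $K''$ is replaced by the integrable function $\psi''\nu+(\psi')^2K''$. The Taylor remainders acquire a factor $1+|y|$, which is square integrable. The remaining steps of Lemmas 2–5 are unchanged, and Lemma 4 concludes that

$$
b^2K''(X+bz)=b'^2K''(X'+b'z)\quad\text{for all }z,
$$

where $b=\psi'(\Xi)$ and $b'=\psi'(\Xi')$. If $b\ne b'$, choose $z$ to make the two arguments equal. This contradicts $K''>0$. Hence $b=b'$, and $X-X'$ is again a period of $K''$. This gives (12), and the parity argument applies to $\Xi$. ∎

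## V. Optimal code-based quantizers

For a prime $q$ and a linear code $C\subseteq GF(q)^n$, let $\Lambda(C)$ be the lattice of integer vectors whose reductions modulo $q$ belong to $C$. These are the Construction A lattices [2] used in [1].

A *discrete Gaussian law* puts masses $Q_j\propto e^{-aj^2-bj}$ at the points $y_j=y_0+jd$, $j\in\mathbb Z$, where $a,d>0$. For such a law, let $Z_q(x)$ be the sum of the $q$ largest terms $Q_je^{-s(x-y_j)^2}$. The usual pairwise-independence argument for linear codes gives the following bound.

**Theorem 3.** *For every discrete Gaussian law, prime $q$ and $\varepsilon>0$, some scaled and shifted lattice $\Lambda(C)$, with nearest-neighbor encoding and an affine decoder, satisfies*

$$
R_n+sD_n\le-\mathrm E\log Z_q(X)+4\varepsilon .
$$

*Proof.* Completing the square gives

$$
w(x,j):=s(x-y_j)^2-\log Q_j=A(j-\xi(x))^2+w_0(x),
$$

where $A>0$, $\xi$ is increasing and affine, and $w_0$ is quadratic. Minimizing $\sum_iw(x_i,j_i)$ over a coset of $\Lambda(C)$ is therefore nearest-neighbor quantization with a scaled and shifted lattice. The decoder outputs the values $y_{j_i}$.

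Put $P(j|x)=e^{-w(x,j)}/Z_q(x)$ on the $q$ integers nearest to $\xi(x)$. These integers are distinct modulo $q$. Let $\bar w$ be the mean cost and $\mathcal H_0>0$ the conditional entropy of this channel. Then $\bar w-\mathcal H_0=-\mathrm E\log Z_q(X)$.

Assume $2\varepsilon<\mathcal H_0$, and take $m=\lfloor n(\mathcal H_0-2\varepsilon)/\log q\rfloor$. Choose a uniform $m\times n$ parity-check matrix and a uniform syndrome. Let $\mathcal C\subseteq\mathbb Z^n$ be the solution set. Each vector belongs to $\mathcal C$ with probability $q^{-m}$, and these events are pairwise independent for vectors distinct modulo $q$.

Call $\mathbf j$ typical for $\mathbf x$ if its cost is at most $n(\bar w+\varepsilon)$ and $0<P(\mathbf j|\mathbf x)\le e^{-n(\mathcal H_0-\varepsilon)}$. With source probability tending to one, the typical vectors have conditional mass at least $1/2$. For such $\mathbf x$, the sum

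$$
q^m\sum_{\mathbf j\text{ typical}}P(\mathbf j|\mathbf x)\,\mathbf 1\{\mathbf j\in\mathcal C\}
$$

has mean at least $1/2$ and variance at most $e^{-n\varepsilon}$. Thus $\mathcal C$ contains a typical vector with probability tending to one.

Condition on the matrix having full rank, which also has probability tending to one. Then $\mathcal C$ is a coset of a lattice $\Lambda(C)$, and it always contains a vector of cost at most $\sum_i(Aq^2+w_0(x_i))$. After division by $n$, this bound is uniformly integrable. The mean minimum cost is consequently at most $n(\bar w+\varepsilon+o(1))$.

Use the product law $Q^n$ conditioned on $\mathcal C$ as the entropy model. It gives

$$
n(R_n+sD_n)\le\mathrm E\min_{\mathbf j\in\mathcal C}\sum_iw(X_i,j_i)+\log Q^n(\mathcal C).
$$

By Jensen's inequality, the ensemble mean of the last term is at most $-m\log q+o(1)$. For large $n$, some code therefore satisfies the claimed bound. ∎

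**Corollary 3.** *If the optimal reproduction law $Q$ at distortion $D$ is Gaussian, discrete Gaussian, or supported on two points, then $R(D)=H(D)$. In the two-point case, binary codes suffice.*

*Proof.* It is enough to make $-\mathrm E\log Z_q(X)$ tend to $L$. For a discrete Gaussian law, let $q\to\infty$. For a Gaussian law, use discretizations and then let $d\to0$. The bound $0\le-\log Z(x)\le s\int(x-y)^2Q(dy)$ justifies this second limit. For a law on $\{y_0,y_1\}$, take $q=2$ and $Q_j\propto e^{-aj(j-1)-bj}$, with $b$ matching the ratio of the two masses, and let $a\to\infty$. ∎

For example, the sum of a discrete Gaussian variable and independent $N(0,D)$ noise has that discrete law as its optimal reproduction law. If its variance grows with $d$ and $D$ fixed, then $H(D)\to\infty$ while $\delta$ stays bounded. So the periodic case in Theorem 1 really occurs. The next result shows that the rate restriction in Corollary 2 cannot be removed either.

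**Corollary 4.** *For every GGD with $\alpha>2$ there is $D_1<\sigma^2$ with the following property. For $D_1<D<\sigma^2$, the value $H(D)$ is attained by scaled and shifted lattices over binary linear codes whose NSMs satisfy*

$$
\liminf_{n\to\infty}G_n\ge\frac1{12}-\sqrt{\frac{H(D)}{32}} .
$$

The proof is in the Appendix. At low rates these lattices have almost no granular gain over $\mathbb Z^n$. Nevertheless they attain a limit that, by Theorem 2(a), no dithered lattices attain. For these sources, this proves the phenomenon suggested by the simulations in [1].

For the GGD with $\alpha<2$, our results do not decide whether undithered lattices attain $H(D)$ at positive rates below the thresholds of Table I. That question and the size of the gap $R(D)-H(D)$ remain open.

## Appendix

**Proof of Lemma 1.** The distortions are bounded, so the laws $\pi_k$ are tight. Mutual information and distortion are both lower semicontinuous. Every limit point therefore has zero excess and equals $\pi$. Since the sum of the two terms converges, each converges separately. Hence $(X-Y)^2$, and with it $Y^2$, is uniformly integrable.

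Let $Q_k$ be the second marginal of $\pi_k$, and put

$$
\rho_k(dx,dy)=\frac{p(x)e^{-s(x-y)^2}}{Z(x)}\,dx\,Q_k(dy).
$$

By (2), its mass $m_k$ is at most 1. The excess of $\pi_k$ equals $\mathrm{KL}(\pi_k\|\rho_k/m_k)-\log m_k$. Thus $m_k\to1$ and $\|\pi_k-\rho_k\|_{\rm TV}\to0$. It follows that $\mathrm E_{\pi_k}[f(Y)|X=x]$ differs by $o(1)$ in $L^1(p)$ from

$$
\frac1{Z(x)}\int f(y)e^{-s(x-y)^2}Q_k(dy).
$$

This expression tends pointwise to $\bar f(x)$. For $f=1$ it converges in $L^1(p)$ by Scheffé's lemma. That case supplies the domination needed for every bounded continuous $f$. ∎

**Proof of Corollaries 1 and 2.** Suppose that $K''$ has a period $T>0$. Then

$$
K(x+T)=K(x)+2sT'x+\mathrm{const} \tag{13}
$$

for some $T'>0$. The function $e^{K(x)}$ is the Laplace transform of $\mu(dy)=e^{-sy^2}Q(dy)$ at $2sx$. By (13), $e^{2sTy}\mu(dy)$ is proportional to the translate of $\mu$ by $T'$. Consequently, $e^{s(T/T')y^2+by}\mu(dy)$ is $T'$-periodic for a suitable $b$.

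Since $Q$ has finite mass, we must have $T'<T$. Thus

$$
Q(dy)=e^{-(y-m)^2/2v}\,\omega(dy), \tag{14}
$$

where $v>0$ and $\omega$ is a nonzero $T'$-periodic measure. Equation (13) also gives

$$
\log Z(x)=-\kappa x^2+O(1+|x|),\qquad \kappa=s(1-T'/T)>0 .
$$

Consider Corollary 2. Under its first tail condition, $p/Z\to\infty$, so $c(y)\to\infty$. This contradicts (2). Under the second, $p/Z$ is bounded and tends to zero, so $c(y)\to0$ as $|y|\to\infty$. This is also impossible, because $c=1$ holds $Q$-almost everywhere and (14) has unbounded support. Hence $\Phi(D)=0$, and Theorem 1 applies.

For Corollary 1, a Gaussian source has a Gaussian reproduction law, so Corollary 3 gives $R(D)=H(D)$. Conversely, suppose that equality holds along $D_k\to0$. Then $H(D_k)\to\infty$, and (4) forces $\Phi(D_k)\to\infty$.

The entropy $\mathcal H(\lfloor X/T\rfloor)$ is bounded when $T$ is bounded away from zero. Thus the optimal laws $Q_k$ have the form (14) with periods $T'_k\to0$. They converge weakly to the source law because $D_k\to0$.

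Each $Q_k$ is a mixture of laws obtained by restricting the weight $e^{-(y-m_k)^2/2v_k}$ to cosets of $T'_k\mathbb Z$. If $\sqrt{v_k}=O(T'_k)$ along a subsequence, then $Q_k$ concentrates in a shrinking neighborhood of $m_k$. This is impossible, since the limit has a density. Therefore $T'_k/\sqrt{v_k}\to0$.

The weight is unimodal and at most 1. Its Riemann sums with spacing $T'_k$, over any interval, differ from its integral by $O(T'_k)$. Hence the distribution functions of $Q_k$ and $N(m_k,v_k)$ differ uniformly by $o(1)$. The source law is a weak limit of Gaussian laws, and is therefore Gaussian. ∎

**Proof of Corollary 4.** Let $\varphi$ be the $N(0,\sigma^2)$ density. For $\alpha>2$, the function $\log(p/\varphi)$ is strictly concave in $x^2$ and tends to $-\infty$. So $p>\varphi$ exactly when $x^2$ lies in a certain bounded interval.

Let $f$ be a strictly convex function of $x^2$, and subtract its chord through the endpoints of that interval. The difference has sign opposite to $p-\varphi$. The two densities have equal mass and variance, so $\int f(x^2)(p-\varphi)\,dx<0$. In particular,

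$$
\mathrm EX^4<3\sigma^4,\qquad \log\mathrm E\cosh(\sqrt t\,X)<\sigma^2t/2\quad(t>0). \tag{15}
$$

For small $a>0$, put $y=\mathrm E[X\tanh(aX)]$ and $s=a/(2y)$. Let $Q$ be uniform on $\{-y,y\}$. We verify (2). With $t=(2sz)^2$, direct substitution gives

$$
\log c(z)=\Psi_a(t)-\frac{t-a^2}{4s},\qquad \Psi_a(t)=\log\mathrm E\frac{\cosh(\sqrt t\,X)}{\cosh(aX)} .
$$

Here $\Psi_a(a^2)=0$ and $\Psi'_a(a^2)=1/(4s)$. We must therefore show that $\Psi_a$ lies below its tangent at $a^2$.

By (15), $\Psi''_0(0)=(\mathrm EX^4-3\sigma^4)/12<0$. So there is $t_0>0$ such that $\Psi_a$ is concave on $[0,t_0]$ for all small $a$. This settles that interval.

Since $\alpha>2$, we have $\Psi_0(t)/t\to0$ as $t\to\infty$. Together with (15), this gives $\eta>0$ such that

$$
\Psi_a(t)\le\Psi_0(t)\le(\sigma^2/2-\eta)t\qquad(t\ge t_0).
$$

As $a\to0$, the slope $1/(4s)$ tends to $\sigma^2/2$. Thus for small $a$ the tangent also dominates on $[t_0,\infty)$, and $Q$ is optimal.

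Its distortion is $\sigma^2-y^2$, which is continuous in $a$ and tends to $\sigma^2$ as $a\to0$. These values cover an interval $(D_1,\sigma^2)$, and Corollary 3 applies.

In the binary construction, $\mathcal H_0$ tends to $\mathcal H(Y|X)=\log2-H(D)$. The code dimensions $k$ therefore satisfy $(k/n)\log2\to H(D)$. The Voronoi region of $\Lambda(C)$ lies in $[-1,1]^n$ and has volume $2^{n-k}$. Its uniform law thus has relative entropy $k\log2$ from the uniform law on the cube.

By Pinsker's inequality for the marginals, its second moment per coordinate is at least $1/3-\sqrt{k\log2/(2n)}$. Dividing by $2^{2(1-k/n)}\le4$ gives the stated bound on the NSM. ∎
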